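# Tight Rademacher Complexity for Adversarially Robust Multi-class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Ramchandran and Bartlett showed that an $\ell_\infty$ attack of radius $\epsilon$ adds a term of order $\epsilon Wd^{1/q}/\sqrt n$ to the Rademacher complexity of binary linear classifiers whose weights have $\ell_p$ norm at most $W$, where $1/p+1/q=1$. For $K$ classes they proved only an upper bound, in which this term is multiplied by $K^{3/2}$. We show that the optimal multiplier is $\Theta(\sqrt{K\log K})$ for every $p$. We also show that the dimension dependence caused by the attack does not carry over to the margin loss. For Euclidean weights and inputs of norm at most $B$, we prove a robust margin bound of order $(WB/\gamma)\sqrt{K\log K/n}$, uniformly in the dimension and the attack radius, with a matching lower bound on the complexity of the loss class. This margin bound extends to $\ell_r$ attacks when $r\ge2$. For $r<2$, the multiplier must be at least of order $K^{1/r}$.

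## 1 Introduction

Accurate classifiers can often be fooled by very small changes to their inputs [20]. The standard defense is adversarial training [15], which minimizes

$$\frac1n\sum_{i=1}^n\max_{\|\mathbf x_i'-\mathbf x_i\|_\infty\le\epsilon}\ell(f(\mathbf x_i'),y_i).$$

Models trained in this way are often much less robust on test data than on training data. It is therefore important to know how much an attack increases the complexity of a hypothesis class.

Yin, Ramchandran and Bartlett [25] answered this question, up to a constant factor, for binary linear classifiers. There the attack lowers every margin by the single number $\epsilon\|\mathbf w\|_1$. With $K$ classes, it lowers the margin of class $y$ over class $k$ by $\epsilon\|\mathbf w_y-\mathbf w_k\|_1$. There are $\binom K2$ such penalties, they are nonlinear in the weights, and they help decide which class is the strongest competitor. In this paper, we determine what they cost.

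### 1.1 Our Contributions

- We extend the binary upper bound of [25] to $K$ classes, multiplying its attack term by $O(\sqrt{K\log K})$ in place of $K^{3/2}$. This term acquires no further factor of $d$ or $n$.
- We prove a matching lower bound for every $p$. It holds on samples whose natural complexity is negligible, so the whole factor, including the logarithm, is forced by the attack.
- We prove a robust margin bound whose complexity term is bounded independently of $\epsilon$. For $p=2$ it is also independent of $d$, and the underlying complexity estimate is tight.
- We show that, among $\ell_r$ attacks, this estimate holds if and only if $r\ge2$.

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$, $\mathbb 1(\cdot)$ for an indicator, and $\mathbf e_a$ for a standard basis vector. Throughout, $K\ge2$, $p\in[1,\infty]$ and $1/p+1/q=1$. Logarithms are natural, and $I(\cdot\,;\cdot)$ is mutual information. The letters $c,C,K_0$ denote positive universal constants, and $c,C$ may change from line to line.

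### 1.3 Organization

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 states the results for $\ell_\infty$ attacks, Section 5 treats other attacks, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

We begin with the closest results.

- Theorem 2 of [25] is the two-sided binary estimate, and Theorem 4 of [25] is the multi-class margin bound with the factor $K^{3/2}$. Awasthi, Frank and Mohri [5] extend the binary estimate to all $\ell_r$ attacks and sharpen its constants.
- Mustafa, Lei and Kloft [18] improve the dependence on $K$ by covering the set of perturbations. The cover costs an additional factor $\sqrt d$, as well as logarithms of $n$.
- Xiao et al. [22, 23] give multi-class bounds for networks. For one layer, these grow with the number of parameters or with the entrywise $\ell_1$ norm of the weight matrix, which can be $KWd^{1/q}$.

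We know of no earlier matching upper and lower bounds in $K$ for the adversarial problem.

**Adversarially robust generalization.** Cullina, Bhagoji and Mittal [8] show that norm-bounded attacks do not increase the VC dimension of halfspaces. Bhattacharjee, Jha and Chaudhuri [6] study robust binary linear classification of separated data. Hanneke and Shaeiri [10] obtain optimal robust PAC rates for VC classes. These works do not address multi-class margins.

**Maxima in the natural setting.** The bounds for maxima of $K$ linear functions in [2, 4, 13] have order $\sqrt{K/n}$, up to logarithms of $K$ and $n$. They do not cover the pairwise penalties. The contraction inequality of Foster and Rakhlin [9] does apply, but it gives a factor of at least $K$. It loses $\sqrt K$, and each coordinate $y\mapsto\|\mathbf w_y-\mathbf w_k\|_1$ contributes another $\sqrt K$.

**Techniques.** We bound a supremum by mutual information [24], in the chained form of Asadi, Abbe and Verdú [3] and Liu [14]. Chaining by Gaussian perturbation appears in [2]. In the proof of Lemma 1, Step 2 is related to the pinning argument of Montanari [17], and Step 3 plays the role of Talagrand's ellipsoid theorem [21]. We use Schoenberg's embedding [19] to turn the penalties into squared Euclidean distances, whose compression is studied in [1]. For $p<2$ we use Maurey's sampling method. Storing many indices in the inner products of one vector, as in our lower bound, is an idea of Larsen and Nelson [11].

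## 3 Problem Setup

Let $\mathcal S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be a sample with $\mathbf x_i\in\mathbb R^d$, and let $\boldsymbol\sigma$ be uniform on $\{\pm1\}^n$. The Rademacher complexity of a class $\mathcal H$ is

$$\mathfrak R_{\mathcal S}(\mathcal H)=\frac1n\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\sigma_ih(\mathbf x_i,y_i).$$

Let $\mathcal F=\{\mathbf x\mapsto\langle\mathbf w,\mathbf x\rangle:\|\mathbf w\|_p\le W\}$, so that $\mathfrak R_{\mathcal S}(\mathcal F)=\frac Wn\mathbb E\|\sum_i\sigma_i\mathbf x_i\|_q$. For binary labels, let $\widetilde{\mathcal F}$ consist of the functions $\min_{\|\mathbf x'-\mathbf x\|_\infty\le\epsilon}y\langle\mathbf w,\mathbf x'\rangle$ with $\|\mathbf w\|_p\le W$. Define the *attack term*

$$\mathfrak A:=\epsilon Wd^{1/q}/\sqrt n .$$

**Theorem 1** ([25, Theorem 2]). *For every sample with labels in $\{\pm1\}$,*
$$\max\{\mathfrak R_{\mathcal S}(\mathcal F),c\,\mathfrak A\}\le\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})\le\mathfrak R_{\mathcal S}(\mathcal F)+\mathfrak A .$$

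For labels in $[K]$, we use the same weight class as [25], namely $\mathcal W=\{\mathbf W=(\mathbf w_1,\dots,\mathbf w_K):\max_k\|\mathbf w_k\|_p\le W\}$. The adversarial margin is

$$
\begin{aligned}
\widetilde M_{\mathbf W}(\mathbf x,y)&=\min_{\|\mathbf x'-\mathbf x\|_\infty\le\epsilon}\ \min_{k\ne y}\langle\mathbf w_y-\mathbf w_k,\mathbf x'\rangle\\
&=\langle\mathbf w_y,\mathbf x\rangle-\max_{k\ne y}\big(\langle\mathbf w_k,\mathbf x\rangle+\epsilon\|\mathbf w_y-\mathbf w_k\|_1\big).
\end{aligned}\tag{1}
$$

Let $\widetilde{\mathcal M}=\{\widetilde M_{\mathbf W}:\mathbf W\in\mathcal W\}$. For $\gamma>0$, let $\widetilde{\mathcal L}_\gamma=\phi_\gamma\circ\widetilde{\mathcal M}$, where $\phi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}$ is the ramp loss. The standard Rademacher bound (see [25, Corollary 3]) states that for an i.i.d. sample, with probability at least $1-\delta$, every $\mathbf W\in\mathcal W$ satisfies

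$$\mathbb P\{\widetilde M_{\mathbf W}(\mathbf x,y)\le0\}\le\frac1n\sum_{i=1}^n\mathbb 1\big(\widetilde M_{\mathbf W}(\mathbf x_i,y_i)\le\gamma\big)+2\mathfrak R_{\mathcal S}(\widetilde{\mathcal L}_\gamma)+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{2}$$

## 4 Linear Classifiers

### 4.1 Comparison of Binary and Multi-class Complexity

Define the *natural term*

$$\mathfrak N_{\mathcal S}:=\begin{cases}\mathfrak R_{\mathcal S}(\mathcal F),&2\le p\le\infty,\\[2pt] \dfrac{W\log(ed)}n\Big(\sum_i\|\mathbf x_i\|_q^2\Big)^{1/2},&1\le p<2.\end{cases}$$

**Theorem 2 (Main Result 1).** *For every $p$, every $\epsilon\ge0$ and every sample,*
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal M})\le C\sqrt{K\log K}\,(\mathfrak N_{\mathcal S}+\mathfrak A).$$
*In addition, $\mathfrak R_{\mathcal S}(\widetilde{\mathcal M})\le CK(\mathfrak R_{\mathcal S}(\mathcal F)+\mathfrak A)$.*

The proof is in Appendix B and rests on a chaining inequality proved in Appendix A. The second bound adds something only when $p<2$. It makes the theorem at least as strong as the linear upper bounds of [25] in every regime, up to constants.

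For $p<2$, one cannot replace $\mathfrak N_{\mathcal S}$ by $\mathfrak R_{\mathcal S}(\mathcal F)$ in the first bound. Take $\epsilon=0$, $n=d=K$ and $(\mathbf x_i,y_i)=(\mathbf e_i,i)$. Then $\mathfrak R_{\mathcal S}(\mathcal F)=WK^{-1/p}$, while the choice $\mathbf w_k=\sigma_kW\mathbf e_k$ gives $\mathfrak R_{\mathcal S}(\widetilde{\mathcal M})\ge W$. We do not claim that the factor $\log(ed)$ in the natural term is optimal. The attack term is optimal for every $p$, as the next result shows.

**Theorem 3 (Main Result 2).** *Let $K\ge K_0$, $d\ge4K$, $n\ge K^2$ and $\epsilon>0$. For every $p$, there is a sample with $\mathfrak N_{\mathcal S}\le K^{-1/10}\log(ed)\,\mathfrak A$ and*
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal M})\ge c\sqrt{K\log K}\;\mathfrak A .$$

The proof is in Appendix C. Taking $d=4K$ makes the natural term negligible, and the two theorems then match. Together with Theorem 1, they give the price of passing from two classes to $K$.

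**Corollary 1.** *Let $p\ge2$ and $K\ge K_0$, and evaluate $\widetilde{\mathcal F}$ on the inputs of $\mathcal S$ with any binary labels. Then*
$$c\sqrt{K\log K}\le\sup_{d,\,n,\,\epsilon>0,\,\mathcal S}\frac{\mathfrak R_{\mathcal S}(\widetilde{\mathcal M})}{\mathfrak R_{\mathcal S}(\widetilde{\mathcal F})}\le C\sqrt{K\log K}.$$

### 4.2 Margin Bounds Independent of the Attack Radius

Our proof uses the size of the penalties only through their maximum. Let $\mathcal W_\Delta$ be the set of $\mathbf W\in\mathcal W$ with $\epsilon\|\mathbf w_k-\mathbf w_{k'}\|_1\le\Delta$ for all $k,k'$. Appendix B proves the following stronger form of the first bound in Theorem 2.

**Proposition 1.** *For every $\Delta\ge0$ and every sample,*
$$\mathfrak R_{\mathcal S}\big(\{\widetilde M_{\mathbf W}:\mathbf W\in\mathcal W_\Delta\}\big)\le C\sqrt{K\log K}\,\big(\mathfrak N_{\mathcal S}+\Delta/\sqrt n\big).$$

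A classifier with one very large penalty fails at every point, so it contributes nothing to the complexity of a bounded loss. This observation leads to our margin bound.

**Theorem 4 (Main Result 3).** *Let $B=\max_i\|\mathbf x_i\|_q$. For every $p,\epsilon,\gamma$ and every sample,*
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal L}_\gamma)\le\frac{C\sqrt{K\log K}}\gamma\Big(\mathfrak N_{\mathcal S}+\frac{W\min\{\epsilon d^{1/q},B\}}{\sqrt n}\Big).$$
*In particular, for $p=2$ and all $\epsilon$ and $d$,*
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal L}_\gamma)\le C\,\frac{WB}\gamma\sqrt{\frac{K\log K}n}.\tag{3}$$
*Under the assumptions of Theorem 3, there are $\gamma$ and a sample with $B>0$ for which the reverse of (3) holds with $c$ in place of $C$.*

The proof is in Appendix D. By (2) and (3), robust margin bounds do not need an $\ell_1$ constraint on the weights to avoid explicit dimension dependence. The factor $d^{1/q}$ in Theorems 1 and 3 is a property of the unclipped margins. The attack does, of course, still affect the empirical error in (2).

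## 5 Other Attack Norms

For an $\ell_r$ attack, (1) holds with $\|\cdot\|_1$ replaced by the dual norm $\|\cdot\|_s$, where $1/r+1/s=1$. With two classes, the estimates have the same form for every $r$ [5]. With many classes, the behavior changes at $r=2$.

**Theorem 5 (Main Result 4).** *Consider an $\ell_r$ attack of radius $\epsilon$.*

*(a) If $2\le r\le\infty$, the upper bounds in Theorems 2 and 4 hold with $d^{1/q}$ replaced by $\max\{1,d^{1-1/r-1/p}\}$. In particular, (3) holds.*

*(b) Let $1\le r<2$, $p=2$ and $W=2$. For all $K\ge2$ and $n\ge K^2$, there are $d,\epsilon,\gamma$ and a sample with $B\le5$ such that*
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal L}_\gamma)\ge\frac{cK^{1/r}}{\gamma\sqrt n}.$$
*Hence (3) fails for large $K$.*

The proof is in Appendix E.

## 6 Conclusions

For $K$-class linear classifiers under $\ell_\infty$ attacks, the optimal multiplier of the attack term is of order $\sqrt{K\log K}$. For Euclidean weights, the margin loss admits a bound free of both dimension and radius. Both upper bounds use the fact that the dual norm of the attack is a squared Hilbert distance. We leave open the best natural term for $p<2$, and whether the exponent $1/r$ in Theorem 5(b) is sharp.

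## Appendix A: A Chaining Inequality for Maxima

For a random vector or matrix $U$, write $\|U\|_{L_2}=(\mathbb E\|U\|_F^2)^{1/2}$. Besides the chain rule and data processing [7], we use four standard facts.

**(I1)** If $U_1,\dots,U_t$ are independent given $\boldsymbol\sigma$, then $I(\boldsymbol\sigma;U_1,\dots,U_t)\le\sum_jI(\boldsymbol\sigma;U_j)$.

**(I2)** If $\mathbf g$ is standard Gaussian in $\mathbb R^N$ and independent of $(\boldsymbol\sigma,U)$, then
$$I(\boldsymbol\sigma;U+\tau\mathbf g)\le\frac N2\log\Big(1+\frac{\|U\|_{L_2}^2}{N\tau^2}\Big)\le\frac{\|U\|_{L_2}^2}{2\tau^2}.$$

**(I3)** $\mathbb E\langle\boldsymbol\sigma,U\rangle\le\sqrt{2I(\boldsymbol\sigma;U)}\,\|U\|_{L_2}$. To see this, apply the Donsker–Varadhan inequality to $\lambda\langle\boldsymbol\sigma,U\rangle-\lambda^2\|U\|_2^2/2$, whose exponential has mean at most $1$ under the product of the marginals, and optimize over $\lambda$.

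**(I4)** If $\mathbb E_Ph^2\le v$ and $\mathbb E_Qh^2\le v$, then $(\mathbb E_Ph-\mathbb E_Qh)^2\le4v\,\mathrm{KL}(P\|Q)$. Indeed, by Cauchy–Schwarz the left side is at most $\int h^2(\sqrt{dP}+\sqrt{dQ})^2\cdot\int(\sqrt{dP}-\sqrt{dQ})^2$, and the last integral is at most $\mathrm{KL}(P\|Q)$.

Fix nonempty sets $T_1,\dots,T_n\subseteq[K]$. For $\mathbf Z\in\mathbb R^{n\times K}$, put $\Phi(\mathbf Z)=(\max_{k\in T_i}Z_{ik})_{i\le n}$. Then $\|\Phi(\mathbf Z)-\Phi(\mathbf Z')\|_2\le\|\mathbf Z-\mathbf Z'\|_F$.

Let $\mathbf H\in\mathbb R^{n\times K}$ be a function of $\boldsymbol\sigma$. A *$(\kappa,V)$-sketch* of $\mathbf H$ is a random variable $\omega$, together with fixed functions $h_{ik}$ and fixed numbers $v_i$, such that
$$I(\boldsymbol\sigma;\omega)\le\kappa,\qquad\mathbb E[h_{ik}(\omega)\mid\boldsymbol\sigma]=H_{ik},\qquad\mathbb E[h_{ik}(\omega)^2\mid\boldsymbol\sigma]\le v_i,\qquad\sum_iv_i\le V.$$
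By (I1), conditionally independent sketches of two matrices give a $(\kappa_1+\kappa_2,\,2V_1+2V_2)$-sketch of their sum.

**Lemma 1.** *Let $\mathbf Z$ be a function of $\boldsymbol\sigma$, and let $1=u_0<u_1<\cdots$ tend to infinity. For each $\ell\ge0$, let $\mathbf Y_\ell$ be a square-integrable random matrix with $I(\boldsymbol\sigma;\mathbf Y_\ell)\le u_\ell^2$, and let $\mathbf H_\ell$ have a $(\kappa_\ell,V_\ell)$-sketch. Put $\eta_\ell=\|\mathbf Z-\mathbf Y_\ell-\mathbf H_\ell\|_{L_2}$. Then*
$$\mathbb E\langle\boldsymbol\sigma,\Phi(\mathbf Z)\rangle\le C\|\Phi(\mathbf Z)\|_{L_2}+C\sum_{\ell\ge0}\Big(\sqrt{\kappa_\ell V_\ell\log\frac{Ku_{\ell+1}}{u_\ell}}+u_{\ell+1}\eta_\ell\Big).$$

*Proof.* **Step 1: chaining.** Define the nonincreasing function
$$e(u)=\inf\{\|\Phi(\mathbf Z)-U\|_{L_2}:I(\boldsymbol\sigma;U)\le u^2\}.$$
For $0\le j<n$, choose $U_j$ nearly attaining $e(2^j)$, independently given $\boldsymbol\sigma$. Set $U_{-1}=0$ and $U_n=\Phi(\mathbf Z)$, and note that $I(\boldsymbol\sigma;U_n)\le n\log2\le4^n$. By (I1) and (I3),
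$$\mathbb E\langle\boldsymbol\sigma,U_j-U_{j-1}\rangle\le2^{j+1}\|U_j-U_{j-1}\|_{L_2}.$$
Summing over $j$, and using the triangle inequality and $e\le\|\Phi(\mathbf Z)\|_{L_2}$, we get
$$\mathbb E\langle\boldsymbol\sigma,\Phi(\mathbf Z)\rangle\le2\|\Phi(\mathbf Z)\|_{L_2}+6\sum_{j\ge0}2^je(2^j)\le20\|\Phi(\mathbf Z)\|_{L_2}+24\int_1^\infty e(2u)\,du.\tag{4}$$
It remains to bound the integral over each interval $[a,b]=[u_\ell,u_{\ell+1}]$. We fix $\ell$ and drop it from the notation.

**Step 2: estimating the maxima.** Given $(\boldsymbol\sigma,\mathbf Y)$, draw $\omega_1,\omega_2,\dots$ independently from the law of $\omega$ given $\boldsymbol\sigma$. Let $\mathcal G_t$ be generated by $\mathbf Y,\omega_1,\dots,\omega_t$. Put $F=\Phi(\mathbf Y+\mathbf H)$ and $\delta_t=\|F-\mathbb E[F\mid\mathcal G_t]\|_{L_2}$.

Fix $i$ and $t\ge1$. Let $k_i$ be the first index in $T_i$ attaining the maximum $F_i$, and define
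$$\mu_k=\mathbb E[H_{ik}\mid\mathcal G_t],\qquad\mu_k^*=\mathbb E[H_{ik}\mid\mathcal G_t,k_i],\qquad F_i^*=\mathbb E[F_i\mid\mathcal G_t,k_i].$$
Given $(\boldsymbol\sigma,\mathbf Y)$, the index $k_i$ is fixed. So $Y_{ik_i}+t^{-1}\sum_{j\le t}h_{ik_i}(\omega_j)$ estimates $F_i$ with mean squared error at most $v_i/t$. This estimator is $(\mathcal G_t,k_i)$-measurable, and hence
$$\mathbb E(F_i-F_i^*)^2\le v_i/t.$$

The inequalities $Y_{ik_i}+H_{ik_i}\ge Y_{ik}+H_{ik}$, $k\in T_i$, are preserved by conditional expectation given $(\mathcal G_t,k_i)$. Thus $F_i^*=\max_{k\in T_i}(Y_{ik}+\mu_k^*)$. Moreover, $\mu_k^*$ and $\mu_k$ are the means of $h_{ik}$ under the conditional laws of $\omega_{t+1}$ given $(\mathcal G_t,k_i)$ and given $\mathcal G_t$. Both laws are mixtures of laws of $\omega$ given $\boldsymbol\sigma$. So (I4) applies with $v=v_i$, and its right side does not depend on $k$. Therefore
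$$\mathbb E\Big(F_i^*-\max_{k\in T_i}(Y_{ik}+\mu_k)\Big)^2\le\mathbb E\max_k(\mu_k^*-\mu_k)^2\le4v_i\,I(k_i;\omega_{t+1}\mid\mathcal G_t).$$

The two errors just bounded are orthogonal, and $\max_{k\in T_i}(Y_{ik}+\mu_k)$ is $\mathcal G_t$-measurable. Summing over $i$ gives
$$\delta_t^2\le V/t+4\iota_t,\qquad\text{where }\ \iota_t=\sum_iv_i\,I(k_i;\omega_{t+1}\mid\mathcal G_t).$$
Each $k_i$ takes at most $K$ values, so the chain rule gives $\sum_t\iota_t\le V\log K$.

Let $Q_j$ be the sum of $\iota_t$ over the integers $t\in(2^{j-2},2^{j-1}]$, so that $Q_0=0$. For $j\ge1$ there are at least $2^{j-2}$ such integers. Since $\delta_t$ is nonincreasing, averaging over them gives
$$\delta_{2^{j-1}}^2\le2^{2-j}(V+4Q_j)\quad(j\ge1),\qquad\sum_jQ_j\le V\log K.\tag{5}$$

**Step 3: reducing the information.** Fix $t$. Let $\Omega=(\omega_1,\dots,\omega_t)$, $\Omega'=(\omega_{t+1},\dots,\omega_{2t})$ and $J(t)=I(\boldsymbol\sigma;\Omega\mid\mathbf Y)$. Write $\mathbb E[F\mid\mathcal G_t]=f(\mathbf Y,\Omega)$.

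Draw $\boldsymbol\sigma'$ from the conditional law of $\boldsymbol\sigma$ given $(\mathbf Y,\Omega)$, conditionally independently of $\boldsymbol\sigma$. Then draw a batch $\Omega''$ of $t$ fresh sketches from $\boldsymbol\sigma'$. By construction, $(\boldsymbol\sigma',\mathbf Y,\Omega,\Omega'')$ has the same law as $(\boldsymbol\sigma,\mathbf Y,\Omega,\Omega')$.

Put $\widehat F_t=f(\mathbf Y,\Omega'')$. Consecutive terms of the sequence
$$F,\qquad f(\mathbf Y,\Omega),\qquad\Phi(\mathbf Y+\mathbf H(\boldsymbol\sigma')),\qquad\widehat F_t$$
are at $L_2$ distance $\delta_t$. Hence $\|F-\widehat F_t\|_{L_2}\le3\delta_t$.

Given $\mathbf Y$, the variables $\boldsymbol\sigma,\Omega,\Omega''$ form a Markov chain. Therefore
$$I(\boldsymbol\sigma;\widehat F_t)\le I(\boldsymbol\sigma;\mathbf Y)+I(\Omega;\Omega''\mid\mathbf Y)\le a^2+I(\Omega;\Omega'\mid\mathbf Y).$$
Since $\Omega$ and $\Omega'$ are independent given $(\boldsymbol\sigma,\mathbf Y)$,
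$$I(\Omega;\Omega'\mid\mathbf Y)=I(\boldsymbol\sigma;\Omega'\mid\mathbf Y)-I(\boldsymbol\sigma;\Omega'\mid\mathbf Y,\Omega)=2J(t)-J(2t).$$
Let $R_j=2J(2^j)-J(2^{j+1})\ge0$. The sum of $2^{-j}R_j$ telescopes, and $J(1)\le I(\boldsymbol\sigma,\mathbf Y;\omega_1)\le\kappa$. Thus
$$I(\boldsymbol\sigma;\widehat F_{2^j})\le a^2+R_j,\qquad\sum_{j\ge0}2^{-j}R_j\le2J(1)\le2\kappa.\tag{6}$$

**Step 4: integration.** For $u\in[a,b]$, let $j(u)$ be the least $j\ge0$ with $R_j>u^2$. We claim that
$$e(2u)\le\eta+12\cdot2^{-j(u)/2}\big(\sqrt V+\sqrt{Q_{j(u)}}\big),$$
where the last term is read as zero if there is no such $j$. Note that $\|\Phi(\mathbf Z)-F\|_{L_2}\le\eta$ and $a^2+u^2\le4u^2$.

- If $j(u)=0$, use $U=\Phi(\mathbf Y)$. It is within $\sqrt V$ of $F$, because $H_{ik}^2\le v_i$.
- If $j(u)\ge1$, use $U=\widehat F_{2^{j(u)-1}}$ together with (5) and (6).
- If there is no such $j$, every $\widehat F_{2^j}$ is admissible, and $\delta_{2^j}\to0$.

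This proves the claim. The set $\{u:j(u)=j\}$ is contained in $[0,\sqrt{R_j}]$. By Cauchy–Schwarz, (5) and (6),
$$\int_a^b2^{-j(u)/2}\sqrt{Q_{j(u)}}\,du\le\sum_j\sqrt{2^{-j}R_jQ_j}\le\sqrt{2\kappa V\log K}$$
and
$$\Big(\int_a^b2^{-j(u)/2}du\Big)^2\le\int_a^b\frac{du}u\int_a^bu\,2^{-j(u)}du\le\log\frac ba\sum_j\frac{2^{-j}R_j}2\le\kappa\log\frac ba.$$
Hence $\int_a^be(2u)\,du\le b\eta+C\sqrt{\kappa V\log(Kb/a)}$. Substituting in (4) finishes the proof. ∎

## Appendix B: Proofs of Proposition 1 and Theorem 2

Put $A_{ik}=\langle\mathbf w_k,\mathbf x_i\rangle$, $D_{ik}=\epsilon\|\mathbf w_{y_i}-\mathbf w_k\|_1$ and $\mathbf Z=\mathbf A+\mathbf D$. By (1), the margin at the $i$-th example is $Z_{iy_i}-\max_{k\ne y_i}Z_{ik}$. Both terms have the form $\Phi(\mathbf Z)_i$, with $T_i=\{y_i\}$ and $T_i=[K]\setminus\{y_i\}$ respectively. By subadditivity of the supremum and symmetry of $\boldsymbol\sigma$, Proposition 1 follows if we show, for arbitrary sets $T_i$, that
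$$\mathbb E\sup_{\mathbf W\in\mathcal W_\Delta}\langle\boldsymbol\sigma,\Phi(\mathbf Z)\rangle\le C\sqrt{K\log K}\,(n\mathfrak N_{\mathcal S}+\Delta\sqrt n).\tag{7}$$
Choose a maximizer for each $\boldsymbol\sigma$. Then $\mathbf W,\mathbf A,\mathbf D,\mathbf Z$ are functions of $\boldsymbol\sigma$.

### B.1 Two Auxiliary Lemmas

**Lemma 2.** *The matrix $\mathbf D$ has a $(K/2,\,19n\Delta^2)$-sketch. It lies in a fixed subspace of dimension at most $K^2$, and $\|\mathbf D\|_F\le\Delta\sqrt{nK}$.*

*Proof.* The last two claims hold because $D_{ik}\in[0,\Delta]$ depends only on $(y_i,k)$. For the first, we may assume $\Delta>0$. Define
$$\mathbf v_k=\sqrt\epsilon\,\big(\mathbb 1_{(-\infty,w_{ka}]}-\mathbb 1_{(-\infty,w_{1a}]}\big)_{a\le d}\in L_2(\mathbb R)^d.$$
Then $\|\mathbf v_k-\mathbf v_{k'}\|^2=\epsilon\|\mathbf w_k-\mathbf w_{k'}\|_1$. Since $\mathbf v_1=0$, we have $\|\mathbf v_k\|^2\le\Delta$. For each $\boldsymbol\sigma$, identify the span of these vectors isometrically with a subspace of $\mathbb R^K$.

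Let $\mathbf g,\mathbf g'$ be standard Gaussian in $\mathbb R^K$, independent of each other and of $\boldsymbol\sigma$. Define $\omega\in\mathbb R^K$ by
$$\omega(k)=\langle\mathbf v_k,\mathbf g\rangle+\sqrt\Delta\,g'_k .$$
By (I2), $I(\boldsymbol\sigma;\omega)\le K/2$. Set $h_{iy_i}=0$, and $h_{ik}=(\omega(y_i)-\omega(k))^2-2\Delta$ for $k\ne y_i$. Given $\boldsymbol\sigma$, the difference $\omega(y_i)-\omega(k)$ is centered Gaussian with variance $D_{ik}+2\Delta$. So $h_{ik}$ has mean $D_{ik}$ and second moment $2(D_{ik}+2\Delta)^2+D_{ik}^2\le19\Delta^2$. ∎

**Lemma 3.** *Let $U$ be a function of $\boldsymbol\sigma$ with values in a fixed subspace of dimension $N$. For every $t>0$ there is a random $\widehat U$, called a $t$-copy of $U$, with*
$$\|U-\widehat U\|_{L_2}\le t^{-3}\|U\|_{L_2},\qquad I(\boldsymbol\sigma;\widehat U)\le3Nt.$$

*Proof.* The case $U=0$ is trivial. Otherwise, add Gaussian noise in the subspace with variance $\|U\|_{L_2}^2/(Nt^6)$ per coordinate. By (I2), the information is at most $\frac N2\log(1+t^6)\le3N\log(1+t)\le3Nt$. ∎

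Different copies below always use independent noise.

### B.2 The Case $p=2$

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf X\mathbf X^\top$, with $\lambda_a=0$ for $a>d$, and fix an orthonormal eigenbasis. For $m\ge0$, let $\Pi_m$ project onto the eigenvectors with indices in $[K^{2m},K^{2m+2})$. Put
$$A^m_{ik}=\langle\Pi_m\mathbf w_k,\mathbf x_i\rangle,\qquad\beta_m^2=\mathbb E\sum_k\|\Pi_m\mathbf w_k\|_2^2,$$
so that $\sum_m\beta_m^2\le KW^2$.

Let $\mathbf Z^0=\mathbf A^0+\mathbf D$, and $\mathbf Z^m=\mathbf A^m$ for $m\ge1$. Then $\mathbf Z=\sum_m\mathbf Z^m$, and $\mathbf Z^m$ lies in a fixed subspace of dimension at most $K^{2m+4}$. Write $\rho_m=\|\mathbf Z^m\|_{L_2}$.

We have $\|\mathbf A^m\|_{L_2}^2\le\lambda_{K^{2m}}\beta_m^2$. For $m\ge1$, the interval $(K^{2m-2},K^{2m}]$ contains at least $K^{2m}/2$ integers, so $\sum_mK^{2m}\lambda_{K^{2m}}\le2\|\mathbf X\|_F^2$. By Cauchy–Schwarz,
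$$\sum_mK^m\rho_m\le\sqrt{2K}\,W\|\mathbf X\|_F+\Delta\sqrt{nK}.\tag{8}$$

We apply Lemma 1 with $u_\ell=K^\ell$. Let $\mathbf Y_\ell$ be the sum, over $0\le m\le\ell-7$, of a $K^{\ell-m}$-copy of $\mathbf Z^m$. Let $\mathbf H_\ell$ be the sum of $\mathbf Z^m$ over $\max\{0,\ell-6\}\le m\le\ell$.

*Information.* By Lemma 3 and (I1),
$$I(\boldsymbol\sigma;\mathbf Y_\ell)\le\sum_{m\le\ell-7}3K^{2m+4}K^{\ell-m}\le6K^{2\ell-3}\le u_\ell^2.$$

*Errors.* We have $\eta_\ell\le\sum_{m\le\ell-7}K^{-3(\ell-m)}\rho_m+\sum_{m>\ell}\rho_m$. Summing the geometric series in $\ell$ gives
$$\sum_\ell K^{\ell+1}\eta_\ell\le3\sum_mK^m\rho_m,$$
which is bounded by (8).

*Sketches.* Let $\Pi$ be the sum of the projections occurring in $\mathbf H_\ell$. Observe $\Pi\mathbf w_k+W\mathbf g_k$ for all $k$, with independent standard Gaussian vectors $\mathbf g_k$. Estimate $\langle\Pi\mathbf w_k,\mathbf x_i\rangle$ by the inner product of the $k$-th observation with $\Pi\mathbf x_i$. By (I2), this is a sketch with parameters
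$$\Big(\frac{\mathbb E\sum_k\|\Pi\mathbf w_k\|_2^2}{2W^2},\ 2W^2\|\Pi\mathbf X\|_F^2\Big).$$
For $\ell\le6$, add the sketch of Lemma 2. Each $m$ occurs in seven of the matrices $\mathbf H_\ell$, so
$$\sum_\ell\kappa_\ell\le7K,\qquad\sum_\ell V_\ell\le C(W^2\|\mathbf X\|_F^2+n\Delta^2).$$

Finally, $\|\Phi(\mathbf Z)\|_{L_2}\le W\|\mathbf X\|_F+\Delta\sqrt n$. Lemma 1 and Cauchy–Schwarz over $\ell$ now give
$$\mathbb E\langle\boldsymbol\sigma,\Phi(\mathbf Z)\rangle\le C\sqrt{K\log K}\,(W\|\mathbf X\|_F+\Delta\sqrt n).\tag{9}$$
This argument used no relation between $\mathbf A$ and $\mathbf D$. We convert (9) into (7) in the next subsection, which includes $p=2$.

### B.3 The Case $2\le p\le\infty$

Let $t_a=(\sum_ix_{ia}^2)^{1/2}$ and $T=\|(t_a)_a\|_q$. Coordinates with $t_a=0$ do not affect $\mathbf A$, and we omit them from it. In the other coordinates, put
$$w'_{ka}=(t_a/T)^{1-q/2}w_{ka},\qquad x'_{ia}=(t_a/T)^{q/2-1}x_{ia}.$$
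Then $A_{ik}=\langle\mathbf w_k',\mathbf x_i'\rangle$ and $\|\mathbf X'\|_F=T$. We also have $\|\mathbf w_k'\|_2\le W$. For $p=2$ and $p=\infty$ this is immediate. Otherwise it follows from Hölder's inequality with exponents $p/2$ and $p/(p-2)$, because $(2-q)p/(p-2)=q$.

Thus (9) holds with $T$ in place of $\|\mathbf X\|_F$. By Jensen's and Khintchine's inequalities,
$$n\mathfrak R_{\mathcal S}(\mathcal F)\ge W\Big\|\Big(\mathbb E\Big|\sum_i\sigma_ix_{ia}\Big|\Big)_a\Big\|_q\ge WT/\sqrt2 .$$
This proves (7) for $p\ge2$.

### B.4 The Case $1\le p<2$

Let $L=\log(ed)$ and $V_*=W^2\sum_i\|\mathbf x_i\|_q^2$. We first construct a sketch of $\mathbf A$.

For a weight vector $\mathbf w$, let $\nu_a=\lceil d|w_a|^p/W^p\rceil/d$. Then $\sum_a\nu_a\le2$ and $|w_a|\le W\nu_a^{1/p}$. Output the symbol $(a,\nu_a,\operatorname{sgn}w_a)$ with probability $|w_a|\nu_a^{1/q}/(2W)\le\nu_a/2$, and output a blank with the remaining probability. Estimate $\langle\mathbf w,\mathbf x\rangle$ by $2W\nu_a^{-1/q}\operatorname{sgn}(w_a)x_a$, or by $0$ on a blank. This estimator is unbiased. Since $q>2$, Hölder's inequality bounds its second moment by
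$$2W^2\sum_a\nu_a^{1-2/q}x_a^2\le4W^2\|\mathbf x\|_q^2 .$$

There are at most $2d^2+1\le e^{2L}$ symbols, so one symbol per class gives a $(2KL,4V_*)$-sketch of $\mathbf A$. Now reveal the whole sketch only when an independent coin of probability $1/L$ succeeds. Multiply the estimators by $L$ in that event, and set them to $0$ otherwise. The result is a $(2K,4LV_*)$-sketch.

Apply Lemma 1 with $u_1=6K^2$ and $u_{\ell+1}=u_\ell^2$ for $\ell\ge1$, and with the following choices.

- For $\ell=0$, take $\mathbf Y_0=0$ and $\mathbf H_0=\mathbf A+\mathbf D$.
- For $\ell\ge1$ with $u_\ell<6Kd$, let $\mathbf Y_\ell$ be a $u_\ell$-copy of $\mathbf D$, and take $\mathbf H_\ell=\mathbf A$.
- For all other $\ell$, let $\mathbf Y_\ell$ be the sum of $u_\ell$-copies of $\mathbf A$ and $\mathbf D$, and take $\mathbf H_\ell=0$.

The matrices $\mathbf A$ and $\mathbf D$ lie in fixed subspaces of dimensions at most $Kd$ and $K^2$. So each copy used has information at most $u_\ell^2/2$, as required. The errors satisfy
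$$\sum_\ell u_{\ell+1}\eta_\ell\le(\|\mathbf A\|_{L_2}+\|\mathbf D\|_{L_2})\sum_{\ell\ge1}u_\ell^{-1}\le\sqrt K\,(\sqrt{V_*}+\Delta\sqrt n).$$

The sketch term for $\ell=0$ is at most $C\sqrt{K(LV_*+n\Delta^2)\log K}$. For $\ell\ge1$, the numbers $\log u_\ell$ double at each step, so the other sketch terms sum to at most
$$C\sqrt{KLV_*\log(6Kd)}\le CL\sqrt{V_*K\log K}.$$
Finally, $\|\Phi(\mathbf Z)\|_{L_2}\le\sqrt{V_*}+\Delta\sqrt n$. Since $n\mathfrak N_{\mathcal S}=L\sqrt{V_*}$, this proves (7), and hence Proposition 1. ∎

### B.5 Proof of Theorem 2

Take $\Delta=2\epsilon Wd^{1/q}$, so that $\mathcal W_\Delta=\mathcal W$. Proposition 1 gives the first bound.

For the second, we use Maurer's inequality [16]. It states that if each $\psi_i:\mathbb R^K\to\mathbb R$ is $\Lambda$-Lipschitz in the Euclidean norm, then
$$\mathbb E\sup\sum_i\sigma_i\psi_i(Z_{i1},\dots,Z_{iK})\le\sqrt2\,\Lambda\,\mathbb E\sup\sum_{i,k}\sigma_{ik}Z_{ik},$$
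where the $\sigma_{ik}$ are independent signs. The margin has $\Lambda=\sqrt2$. In the last expectation, $\mathbf A$ contributes at most $Kn\mathfrak R_{\mathcal S}(\mathcal F)$. For $\mathbf D$, choose a maximizer as a function of $(\sigma_{ik})$, and apply Lemma 2 and (I3) with this sign vector:
$$\mathbb E\sum_{i,k}\sigma_{ik}D_{ik}=\mathbb E\sum_{i,k}\sigma_{ik}h_{ik}(\omega)\le\sqrt K\sqrt{19nK\Delta^2}.$$
Dividing by $n$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

We say that $\mathcal H$ *shatters* points $z_1,\dots,z_N$ *with gap $\Gamma$* if there are numbers $t_v$ with the following property. For every $\tau\in\{\pm1\}^N$, some $h\in\mathcal H$ has $\tau_v(h(z_v)-t_v)\ge\Gamma/2$ for all $v$.

Suppose this holds and $n\ge N$. Form a sample that contains each $z_v$ exactly $n_v\ge n/(2N)$ times. Choose $\tau_v$ to be the sign of the sum of the Rademacher variables at $z_v$. The thresholds contribute zero in expectation, so Khintchine's inequality gives
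$$\mathfrak R_{\mathcal S}(\mathcal H)\ge\frac\Gamma{2n}\sum_v\sqrt{n_v/2}\ge\frac\Gamma4\sqrt{N/n}.\tag{10}$$

**Classes and coordinates.** Let $E=\epsilon Wd^{1/q}$, $b=\lfloor\frac14\log_2K\rfloor$, $m=2^b$ and $Q=\{\pm1\}^b$. Index $m^2\le\sqrt K$ of the classes by pairs $(j,s)\in Q\times Q$, and call them *rivals*. Only the other $K-m^2\ge K/2$ classes will occur as labels. Split the coordinates into three blocks, of sizes $2b$, $K$ and $d'=d-K-2b\ge d/2$.

**Encoding a map in distances.** Draw independent uniform vectors $\boldsymbol\chi_{j,s}\in\{\pm1\}^{d'}$. For each map $f:Q\to Q$, define coordinatewise
$$\mathbf u_f=-\tfrac12\operatorname{sgn}\Big(\sum_{j\in Q}\boldsymbol\chi_{j,f(j)}\Big),\qquad\operatorname{sgn}0=0 .$$
Let $\mu=m^{-1}\mathbb E|\sigma_1+\dots+\sigma_m|$, which lies in $[(2m)^{-1/2},m^{-1/2}]$.

In each coordinate, $|u_f-\chi_{j,s}|=1-u_f\chi_{j,s}\in[\frac12,\frac32]$. If $s\ne f(j)$, this has mean $1$ by independence. If $s=f(j)$, it has mean $1+\mu/2$ by symmetry among the $m$ summands. By Hoeffding's inequality,
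$$\Big|\frac{\|\mathbf u_f-\boldsymbol\chi_{j,s}\|_1}{d'}-1-\frac\mu2\mathbb 1(s=f(j))\Big|\le\frac\mu{16}\tag{11}$$
fails with probability at most $2\exp(-d'/(256m))\le2\exp(-K^{3/4}/128)$. There are $m^{m+2}$ triples $(f,j,s)$, and $m\le K^{1/4}$. For $K\ge K_0$, we can therefore fix the vectors so that (11) holds for all triples.

**Weights.** Put $\alpha=W/(6b)$ and $\beta=Wd^{-1/p}/3$. Choose an arbitrary map $f_y:Q\to Q$ for each label $y$. For rivals $k=(j,s)$ and labels $y$, set
$$\mathbf w_k=\big(\alpha(j,s),\ \tfrac W3\mathbf e_k,\ \beta\boldsymbol\chi_{j,s}\big),\qquad\mathbf w_y=\big(0,\ \tfrac W3\mathbf e_y,\ \beta\mathbf u_{f_y}\big).$$
Each block has $\ell_p$ norm at most $W/3$, so $\mathbf W\in\mathcal W$. Let $T=\epsilon W+\epsilon\beta d'$ and $G=\epsilon\beta d'\mu/2$. Then
$$T\le2E,\qquad\frac E{12\sqrt{2m}}\le G\le\frac E{6\sqrt m}.\tag{12}$$
By (11), the penalty $\epsilon\|\mathbf w_y-\mathbf w_{(j,s)}\|_1$ is within $G/8$ of $T+G\,\mathbb 1(s=f_y(j))$. The penalty between two labels is at most $T$.

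**Examples.** Fix $\lambda\ge0$. For each label $y$, each $j\in Q$ and each $l\in[b]$, take the example with label $y$ and input
$$\mathbf x_{y,j,l}=\Big(\frac G\alpha(j,\mathbf e_l),\ \frac{3\lambda}W\mathbf e_y,\ 0\Big).$$
The score of $y$ is $\lambda$, and the other labels have score $0$. The rival $(j',s)$ has score $G(\langle j,j'\rangle+s_l)$. This equals $G(b+1)$ if $j'=j$ and $s_l=1$, and is at most $G(b-1)$ otherwise.

After the penalties are added, rivals of the first kind reach at least $T+G(b+7/8)$. Every other competitor reaches at most $T+G(b+1/8)$. So the maximum in (1) is attained by a rival of the first kind. The rival $(j,f_y(j))$ is of this kind exactly when $f_y(j)_l=1$. It follows that
$$\Big|\widetilde M_{\mathbf W}(\mathbf x_{y,j,l},y)-\Big(\lambda-T-G(b+1)-G\,\mathbb 1(f_y(j)_l=1)\Big)\Big|\le\frac G8.\tag{13}$$

The bits $f_y(j)_l$ are arbitrary. Hence $\widetilde{\mathcal M}$ shatters these $N=(K-m^2)mb$ examples with gap $3G/4$, where $Kmb/2\le N\le K^2$. By (10) and (12),
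$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal M})\ge c\,\frac E{\sqrt m}\sqrt{\frac{Kmb}n}\ge c\sqrt{K\log K}\;\mathfrak A .$$

Finally, take $\lambda=0$. All inputs are then supported on the same $2b$ coordinates, with entries at most $G/\alpha$ in absolute value. So $\sqrt n\,\mathfrak R_{\mathcal S}(\mathcal F)$ and $W\max_i\|\mathbf x_i\|_q$ are both at most
$$2bWG/\alpha=12b^2G\le2b^2E/\sqrt m .$$
Since $m>K^{1/4}/2$, this is at most $K^{-1/10}E$ for $K\ge K_0$. The bound on $\mathfrak N_{\mathcal S}$ follows. ∎

## Appendix D: Proof of Theorem 4

Let $\Delta=4W\min\{\epsilon d^{1/q},B\}$, and suppose that $\mathbf W\in\mathcal W\setminus\mathcal W_\Delta$. No penalty exceeds $2\epsilon Wd^{1/q}$, so $\Delta=4WB$ and some penalty exceeds $4WB$. By the triangle inequality, every class $y$ then has a class $k\ne y$ with
$$\epsilon\|\mathbf w_y-\mathbf w_k\|_1>2WB\ge\langle\mathbf w_y-\mathbf w_k,\mathbf x_i\rangle\qquad\text{for all }i.$$
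Thus $\mathbf W$ has loss $1$ on every example, exactly as $0\in\mathcal W_\Delta$ does. Restricting to $\mathcal W_\Delta$ therefore leaves $\mathfrak R_{\mathcal S}(\widetilde{\mathcal L}_\gamma)$ unchanged. The upper bound follows from Proposition 1 and the contraction inequality [12], because $\phi_\gamma$ is $1/\gamma$-Lipschitz. For $p=2$ we have $\mathfrak N_{\mathcal S}\le WB/\sqrt n$, which gives (3).

For the lower bound, use the construction of Appendix C with $\lambda=T+G(b+15/8)$ and $\gamma=3G/4$. By (13), the loss is $1$ when $f_y(j)_l=1$ and $0$ otherwise. So (10) gives $\mathfrak R_{\mathcal S}(\widetilde{\mathcal L}_\gamma)\ge\frac14\sqrt{Kmb/(2n)}$. By (12),
$$WB\le3\lambda+6b(b+1)G\le CE,\qquad\text{and hence}\qquad WB/\gamma\le C\sqrt m .$$
Combining the two estimates gives the reverse of (3). ∎

## Appendix E: Proof of Theorem 5

**(a)** Here $1\le s\le2$. By Schoenberg's theorem [19], $\mathbb R^d$ with the metric $\|\mathbf w-\mathbf w'\|_s^{1/2}$ embeds isometrically in a Hilbert space. After scaling and translation, this supplies the vectors $\mathbf v_k$ in Lemma 2. The other upper-bound arguments use only the triangle inequality and a bound on the largest penalty, which is now $2\epsilon W\max\{1,d^{1/s-1/p}\}$.

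**(b)** Here $2<s\le\infty$. Let $m=\lfloor K/2\rfloor$, $\theta=m^{-1/s}$, $\epsilon=\sqrt m$ and $\gamma=\theta/4$. The classes $k\in[m]$ are rivals, and the others are labels. For arbitrary $\boldsymbol\tau_y\in\{\pm1\}^m$, define the following unit vectors of $\ell_s^m$:
$$\mathbf u_k=-\mathbf e_k\ \text{ for rivals},\qquad\mathbf u_y=\theta\boldsymbol\tau_y\ \text{ for labels}.$$

Then $\|\mathbf u_y-\mathbf u_k\|_s=\psi(1+\theta\tau_{yk})$, where $\psi(t)=\|(t,\theta,\dots,\theta)\|_s$. If $s<\infty$ and $t\ge1$, then $\psi(t)^s\le2t^s$, so $\psi'(t)=(t/\psi(t))^{s-1}\ge1/2$. Since $\psi$ is nondecreasing on $[0,\infty)$,
$$\psi(1+\theta)-\psi(1-\theta)\ge\theta/2=2\gamma .$$
This also holds for $s=\infty$, where $\theta=1$ and the left side is at least $1$.

Let $\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_K$ be Euclidean unit vectors with disjoint supports of size $N'$, each constant on its support. Their $\ell_s$ norm is $(N')^{1/s-1/2}$. Since $s>2$, we can choose $N'$ so that $2\epsilon(N')^{1/s-1/2}\le\gamma$. For every class, put $\mathbf w_k=(\boldsymbol\varphi_k,\mathbf u_k/\epsilon)$. Then $\|\mathbf w_k\|_2\le\sqrt2$, and
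$$\|\mathbf u_k-\mathbf u_{k'}\|_s\le\epsilon\|\mathbf w_k-\mathbf w_{k'}\|_s\le\|\mathbf u_k-\mathbf u_{k'}\|_s+\gamma .$$

For each label $y$ and rival $k$, take the example with label $y$ and input
$$\mathbf x_{y,k}=\big((2+\psi(1+\theta))\boldsymbol\varphi_y+2\boldsymbol\varphi_k,\ 0\big).$$
Since $\psi(1+\theta)\le2$, its Euclidean norm is at most $5$. Every competitor other than $k$ has score $0$ and penalty at most $2+\gamma$. So the maximum in (1) lies between $2+\psi(1+\theta\tau_{yk})$ and this value plus $\gamma$. The margin is therefore at most $0$ if $\tau_{yk}=1$, and at least $\gamma$ if $\tau_{yk}=-1$.

Thus $\widetilde{\mathcal L}_\gamma$ shatters $m(K-m)\ge K^2/5$ examples with gap $1$. By (10) and $\gamma\ge K^{-1/s}/4$,
$$\mathfrak R_{\mathcal S}(\widetilde{\mathcal L}_\gamma)\ge\frac K{4\sqrt{5n}}\ge\frac{K^{1-1/s}}{16\gamma\sqrt{5n}}=\frac{cK^{1/r}}{\gamma\sqrt n}.\qquad∎$$
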